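# On star minimizers of concave knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vertex of a polytope is a star minimizer of a concave function if no adjacent vertex has a lower value. We study the cost of finding such a vertex when the function is separable and the polytope is defined by bounds and knapsack equations with rational data. With one equation and explicitly given piecewise polynomial terms, in particular quadratics, a star minimizer no worse than a given feasible point can be found in polynomial time. With one equation and arbitrary concave terms, $n^{O(\log n)}$ operations and function evaluations suffice. For strictly concave quadratics the problem becomes PLS-complete if a second equation is added. It also becomes PLS-complete with one equation if the vertex must be no worse than all vertices within two edges.

*Key words:* Concave functions, knapsack problems, adjacent vertices, local search, PLS-complete.

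## 1. Introduction

Allocation problems with economies of scale, and continuous formulations of the subset sum problem, have the form

$$\min\Big\{q(x)=\sum_{i=1}^n q_i(x_i):\ l\le x\le u,\ Ax=b\Big\},\tag{1.1}$$

where each $q_i$ is concave and $A$ has a small number $m$ of rows. Global minimization is NP-hard already for $m=1$ and quadratic $q_i$ (Sahni [1974]). Moré and Vavasis [1991] showed that if $m=1$ and the $q_i$ are strictly concave and differentiable, then $O(n\log n)$ operations and derivative evaluations produce a local minimizer.

Their algorithm, CKP, returns a vertex from which $q$ initially rises along every edge. A concave function, however, can rise and then fall. Take

$$\min\{(3x_1-3x_1^2)+(2x_2-x_2^2):\ 0\le x_1,x_2\le1,\ x_1+x_2=1\}.$$

CKP returns $(0,1)$, with value 1, and a single pivot leads to $(1,0)$, with value 0.

We call a vertex a *star minimizer* if no adjacent vertex has a lower value. This stronger kind of local solution is the customary starting point for concavity cuts; see Horst and Tuy [1996] or Zamani [2018]. We ask whether the tractability found by Moré and Vavasis extends to star minimizers, and how far. To our knowledge the question has not been considered.

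We prove that for $m=1$ and piecewise polynomial $q_i$ a star minimizer can be found in polynomial time. Unlike CKP, the algorithm accepts a feasible starting point and returns a point that is no worse, so it can be applied to the incumbent of a branch-and-bound method. The polynomial has high degree, and we make no claim of practical efficiency.

We also prove that the result is sharp in two directions. For strictly concave quadratics, finding a star minimizer is PLS-complete when $m=2$. So is finding, when $m=1$, a vertex that cannot be improved within two pivots. A polynomial algorithm for either task would therefore solve every local search problem in the class PLS of Johnson, Papadimitriou and Yannakakis [1988].

Later work on local minimization has mostly dealt with small neighborhoods of a point. Vavasis [1992] extended CKP to separable indefinite quadratics. For general quadratic programs, finding a local minimizer is NP-hard (Ahmadi and Zhang [2022]) and finding a KKT point is CLS-complete (Fearnley et al. [2023]). Kontogiannis, Pagourtzis and Panageas [2026] find a local minimizer in polynomial time when the Hessian has one negative eigenvalue.

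For adjacent vertices, the theorem of Schäffer and Yannakakis [1991] on local maximum cuts gives PLS-completeness for nonseparable concave quadratics on a cube. Diagonalizing such a quadratic introduces an unbounded number of equations. Closer to our hardness proof are results on exchanges of three objects. Komusiewicz and Morawietz [2022] prove PLS-completeness of this neighborhood for weighted independent sets. For scheduling on two identical machines, Rohwedder, Safari and Vredeveld [2024] show that improving sequences have polynomial length when two jobs are exchanged and can have exponential length when three are.

Section 2 replaces piecewise polynomial terms by piecewise linear terms while preserving every improving pivot. Section 3 presents the algorithm, and Section 4 implements its main step. Section 5 contains the hardness results.

## 2. Star minimizers and piecewise linear models

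The data $A,b,l,u$ are rational, the feasible set is nonempty, and the $q_i$ are continuous and concave. A *piecewise polynomial* function is given by a list of its breakpoints and of all coefficients of its pieces, and these numbers are rational.

A coordinate is *free* at a feasible point if it lies strictly between its bounds. A feasible point is a vertex if and only if the columns of its free coordinates are independent. Two distinct vertices are adjacent if and only if the columns of the free coordinates of their midpoint have a one-dimensional null space. Thus at most $m+1$ coordinates are free on an edge, and for fixed $m$ the neighbors of a vertex can be listed in polynomial time.

The following standard observation relates the two kinds of local solution.

**Lemma 2.1.** *If $q$ is differentiable and $x$ is a star minimizer, then $\nabla q(x)^Td\ge0$ for every feasible direction $d$. If $q$ is also strictly concave, then $x$ is a strict local minimizer.*

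**Proof.** Every neighbor $y$ satisfies $0\le q(y)-q(x)\le\nabla q(x)^T(y-x)$, and the vectors $y-x$ generate the cone of feasible directions. Under strict concavity the second inequality is strict. Hence $\nabla q(x)^Td>0$ for all nonzero feasible directions, which gives a strict local minimizer by Theorem 2.1 of Moré and Vavasis [1991]. □

Until Section 5 we take $m=1$. Fixed variables can be removed, and a variable with a zero coefficient can be set to its better bound. Shifting, scaling and reordering the other variables gives

$$\min\Big\{\sum_{i=1}^n q_i(x_i):\ 0\le x_i\le a_i,\ \sum_{i=1}^n x_i=\gamma\Big\},\tag{2.1}$$

where $0<a_1\le\dots\le a_n$ and $\gamma$ are integers. A vertex has at most one free coordinate, so it is integral. Adjacent vertices differ in exactly two coordinates, and their other coordinates are at bounds.

If a feasible point has two free coordinates $i,j$, then by concavity we can move along $\pm(e_i-e_j)$ to a bound without increasing $q$. We may therefore assume that the starting point is a vertex $x^0$.

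A piecewise linear function with few pieces cannot approximate $q$ to within the smallest gain of a pivot. Nevertheless, the signs of the gains can be preserved if all variables use the same set of slopes.

**Theorem 2.2.** *If the $q_i$ are piecewise polynomial, then concave piecewise linear functions $f_i$ can be constructed in polynomial time so that $f(x)=\sum_i f_i(x_i)$ has the following properties.*

(a) *$f(x)\ge q(x)$ at every vertex, with equality at $x^0$.*

(b) *If $x$ and $y$ are adjacent and $q(y)<q(x)$, then $f(y)<f(x)$.*

**Proof.** In this proof all functions are restricted to the integers in their domains. A *supporting slope* of a concave function $\psi$ at $p$ is a number $\nu$ such that $\psi(z)\le\psi(p)+\nu(z-p)$ for all $z$. Either of the differences $\psi(p+1)-\psi(p)$ and $\psi(p)-\psi(p-1)$ is one, when it is defined.

For a finite set $T$ of slopes, define

$$\widetilde\psi(z)=\min_{\mu\in T}\Big\{\mu z+\max_p\,[\psi(p)-\mu p]\Big\}.$$

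Thus $\widetilde\psi$ is the minimum of the lowest lines above $\psi$ with slopes in $T$. We have $\widetilde\psi\ge\psi$, with equality at $p$ if $T$ contains a supporting slope at $p$. We take $f_i=\widetilde q_i$ and build $T$ in two stages.

First, for each $i$, put into $T$ supporting slopes of $q_i$ at $0$, $a_i$ and $x_i^0$. This gives (a), and it makes $f_i=q_i$ at the bounds.

Next, associate with each pair $i\ne j$ the four functions

$$z\mapsto q_i(z-\beta)+q_j(\beta),\quad \beta\in\{0,a_j\},\qquad\quad z\mapsto q_j(z-\beta)+q_i(\beta),\quad\beta\in\{0,a_i\}.$$

For each ordered pair $\varphi,\psi$ of these functions, divide the integers of their common domain at which $\psi<\varphi$ into maximal intervals. Put into $T$ a supporting slope of $\psi$ at both ends of every interval.

Since $\varphi-\psi$ is piecewise polynomial, there are polynomially many intervals, and real root isolation finds them in polynomial time. The maxima that define $f_i$ are found by binary search on first differences. Hence the construction takes polynomial time.

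To prove (b), let $x$ and $y$ differ in coordinates $i,j$, and put $z=x_i+x_j=y_i+y_j$. At each of the two vertices one of these coordinates is at a bound. Their contributions to $q(x)$ and $q(y)$ are therefore $\varphi(z)$ and $\psi(z)$, for two of the four functions. Because $f_i=q_i$ and $f_j=q_j$ at the bounds, their contributions to $f(x)$ and $f(y)$ are $\widetilde\varphi(z)$ and $\widetilde\psi(z)$. We know that $\psi(z)<\varphi(z)$, and must show that $\widetilde\psi(z)<\widetilde\varphi(z)$.

Let $I$ be the maximal interval containing $z$ on which $\psi<\varphi$. Let $\ell\ge\varphi$ be a line with slope $\mu\in T$ and $\ell(z)=\widetilde\varphi(z)$. Then $\psi<\ell$ on $I$.

If the maximum of $\psi-\ell$ over the domain of $\psi$ is attained in $I$, then it is negative. The lowest line of slope $\mu$ above $\psi$ then lies strictly below $\ell$, and so $\widetilde\psi(z)<\ell(z)$.

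Otherwise, by symmetry, we may suppose that the maximum is attained at a point $p'$ to the right of $p=\max I$. The supporting slope $\nu\in T$ chosen at $p$ satisfies

$$\nu\ge\frac{\psi(p')-\psi(p)}{p'-p}>\mu .$$

Since $z\le p$,

$$\widetilde\psi(z)\le\psi(p)+\nu(z-p)\le\psi(p)+\mu(z-p)<\ell(p)+\mu(z-p)=\widetilde\varphi(z).\qquad\square$$

By (b), every star minimizer $x$ of $f$ is a star minimizer of $q$. By (a), if $f(x)\le f(x^0)$ then $q(x)\le q(x^0)$.

## 3. An algorithm for one constraint

It is not enough to take improving pivots until none is left, even if $q$ is linear. Consider variables $x_j,y_j\in[0,2^j]$ for $1\le j\le k$, with total $\sum_j2^j$ and objective $\sum_j j(x_j-y_j)$. The following path empties all the $x_j$ and fills all the $y_j$. Follow the corresponding path for the first $k-1$ pairs. Refill $x_1,\dots,x_{k-1}$ from $x_k$, empty $x_k$ into $y_k$, and empty $y_1,\dots,y_{k-1}$ into $y_k$. Then follow the path for $k-1$ pairs again. Every pivot is improving, and there are at least $2^k-1$ of them.

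Our algorithm instead reaches a value below that of every vertex in a certain barrier, which later descent cannot cross. This principle is familiar from the separator method of Llewellyn, Tovey and Trick [1989]. Our barriers have exponential size, but they consist of vertices whose free coordinate is well away from its bounds. That margin absorbs rounding errors, so the barriers can be searched by dynamic programming.

For $s\in\{0,1\}^n$ let $r(s)=\gamma-\sum_i a_is_i$. Given also an index $k$, define the point $x(s,k)$ by

$$x_i=a_is_i\quad(i\ne k),\qquad x_k=a_ks_k+r(s).$$

The *depth* of the pair $(s,k)$ is $d(s,k)=(1-2s_k)\,r(s)$. If $0\le d(s,k)\le a_k$, then $x(s,k)$ is a vertex and $d(s,k)=|r(s)|$. In that case we call $q(x(s,k))$ the *value* of the pair. Every vertex has a *nearest representation*, meaning one with $0\le d(s,k)\le a_k/2$.

Put $a_0=0$, and define the gaps and tail counts

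$$g_i=a_i-a_{i-1}\ge0,\qquad N_i(s)=\sum_{j\ge i}s_j .$$

Then

$$r(s)=\gamma-\sum_{i=1}^n g_iN_i(s).\tag{3.1}$$

List the indices as $i_1,\dots,i_n$ so that the gaps $\delta_t=g_{i_t}$ are nonincreasing. The algorithm fixes the tail counts in this order, and $C_t$ denotes the set of vectors $s$ that have the counts fixed before iteration $t$. Finally, let

$$\theta_t=1-\frac{t+1}{2n+2},\qquad\text{so that}\qquad 1>\theta_0>\theta_1>\dots>\theta_n=\tfrac12 .$$

**Algorithm STAR.** Let the current pair be a nearest representation of $x^0$, and let $C_1=\{0,1\}^n$. For $t=1,\dots,n$ perform the following steps.

1. Define the barrier
$$D_t=\{(s,k):\ s\in C_t,\ \ \delta_t/2\le d(s,k)\le\theta_ta_k\}.$$
Find a pair $(s,k)$ with $s\in C_t$ and $0\le d(s,k)\le\theta_{t-1}a_k$ whose value is at most that of the current pair and of every pair in $D_t$. Make it the current pair.

2. If the current vertex is a star minimizer, stop. Otherwise replace the current pair by a nearest representation $(s,k)$ of a better neighbor.

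3. Set $C_{t+1}=\{s'\in C_t:\ N_{i_t}(s')=N_{i_t}(s)\}$.

After iteration $n$, repeat Step 2 until the algorithm stops.

Step 1 need not return a member of $D_t$. Section 4 uses this freedom.

For the analysis, call a pair $(s,k)$ *trapped at level $t$* if

$$s\in C_{t+1},\qquad 0\le d(s,k)\le\theta_ta_k,$$

and its value is strictly less than that of every pair in $D_1\cup\dots\cup D_t$. The next result shows that descent preserves this property.

**Lemma 3.1.** *Let $(s,k)$ be trapped at level $t$, and let $(s',k')$ be a nearest representation of a better neighbor of $x(s,k)$. Then $(s',k')$ is trapped at level $t$.*

**Proof.** Only the condition $s'\in C_{t+1}$ needs proof. Suppose that it fails, and let $v\le t$ be the first index with $N_{i_v}(s')\ne N_{i_v}(s)$. Then $s$ and $s'$ both belong to $C_v$.

The pair $(s,k)$ is not in $D_v$, because its value is too low. Since $d(s,k)\le\theta_va_k$, it follows that $|r(s)|<\delta_v/2$.

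The two vertices agree, and are at bounds, in all but two coordinates. As $d(s,k)<a_k$ and $d(s',k')<a_{k'}$, each of these common coordinates equals both $a_is_i$ and $a_is_i'$. Hence $s'-s$ has at most two nonzero entries, each equal to $\pm1$. The tail sums of such a vector are either all nonnegative or all nonpositive. Therefore (3.1) gives

$$|r(s')-r(s)|=\sum_i g_i\,|N_i(s')-N_i(s)|\ge\delta_v .$$

Consequently

$$\delta_v/2<|r(s')|=d(s',k')\le a_{k'}/2\le\theta_va_{k'},$$

and $(s',k')\in D_v$. This is impossible, since every pair in $D_v$ has a larger value than $(s,k)$. □

**Theorem 3.2.** *Algorithm STAR is well defined. After at most $n$ executions of Step 1 and $2n$ executions of Step 2, it stops at a star minimizer $x$ with $q(x)\le q(x^0)$.*

**Proof.** The initial pair is trapped at level 0. Suppose that iteration $t$ begins with a pair trapped at level $t-1$. The best pair among the current pair and the members of $D_t$ meets the requirements of Step 1, so that step can be carried out. Any pair meeting those requirements is again trapped at level $t-1$.

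If the algorithm does not stop in Step 2, then the new pair is trapped at level $t-1$ by Lemma 3.1. Its value is strictly below every value on $D_t$, its depth is at most $a_k/2$, and Step 3 places $s$ in $C_{t+1}$. It is therefore trapped at level $t$.

The tail counts determine $s$, so $C_{n+1}$ consists of a single vector $s$. By Lemma 3.1, all vertices visited after iteration $n$ are among $x(s,1),\dots,x(s,n)$. Their values strictly decrease, so at most $n$ further executions of Step 2 occur. No step increases the value. □

## 4. Implementation

It remains to carry out Step 1. We combine rounding with dynamic programming, as in the knapsack scheme of Ibarra and Kim [1975]. Only the constraint is rounded, and objective values remain exact.

If $D_t$ contains a pair $(s,k)$, then $a_k\ge\delta_t/2$. We treat each index $k$ with $a_k\ge\delta_t/2$, and each of the two values of $s_k$, separately.

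**Lemma 4.1.** *Fix $k$ with $a_k\ge\delta_t/2$, and fix $s_k$. In $O(n^7)$ operations one can construct a graph with $n+1$ layers of $O(n^6)$ nodes whose paths from the first layer to the last represent a set $S\subseteq C_t$ with the following properties.*

(a) *Every $s$ with the chosen $s_k$ and with $(s,k)\in D_t$ belongs to $S$.*

(b) *Every $s\in S$ has the chosen $s_k$ and satisfies $0\le d(s,k)\le\theta_{t-1}a_k$.*

*Each arc of a path specifies one entry of $s$.*

**Proof.** Suppose first that $\delta_t>0$, and let $\varepsilon=\delta_t/(8n+8)$. On $C_t$ the terms of (3.1) with indices $i_1,\dots,i_{t-1}$ are constant. Round each of the other gaps down to a multiple $\hat g_i$ of $\varepsilon/n^2$, and let $\hat d$ be the depth computed from (3.1) with these rounded gaps. There are at most $n$ such gaps and each count is at most $n$, so $|\hat d-d|\le\varepsilon$.

Let $S$ consist of the vectors in $C_t$ with the chosen $s_k$ for which

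$$\delta_t/2-\varepsilon\le\hat d(s,k)\le\theta_ta_k+\varepsilon.\tag{4.1}$$

Property (a) is immediate. Property (b) holds because $2\varepsilon\le\delta_t/2$ and

$$2\varepsilon\le\frac{a_k}{2n+2}=(\theta_{t-1}-\theta_t)a_k .$$

Now choose the entries in the order $s_n,\dots,s_1$. After $s_i$ is chosen, a node records $N_i(s)$ and the sum of $\hat g_jN_j(s)$ over the rounded gaps with $j\ge i$. Every rounded gap is at most $\delta_t$. The recorded sum is therefore a multiple of $\varepsilon/n^2$ in $[0,n^2\delta_t]$, and has $O(n^5)$ possible values. Each node has at most two outgoing arcs.

Delete the nodes that violate a fixed count, the arcs with the wrong $s_k$, and the final nodes that violate (4.1). The remaining paths represent $S$.

If $\delta_t=0$, then $r$ is constant on $C_t$. The same construction applies with $\varepsilon=0$ and no rounding. □

Step 1 is thus reduced to minimizing the value over each of at most $2n$ sets $S$, and comparing the results with the current pair. On such a set the value is $\eta(s)+q_k(\xi(s))$, where

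$$\xi(s)=\gamma-\sum_{i\ne k}a_is_i,\qquad\eta(s)=\sum_{i\ne k}q_i(a_is_i).$$

Up to a constant, both $\xi$ and $\eta$ are sums of arc lengths along the path of $s$.

**Theorem 4.2.** *Let $m=1$ and let the concave functions $q_i$ be piecewise polynomial. Given a rational feasible point, a star minimizer with no larger value can be found in polynomial time.*

**Proof.** By Theorem 2.2 we may assume that each $q_k$ is the minimum of at most $P$ lines, where $P$ is polynomial in the input size. For each line $\ell$ of $q_k$, a shortest path computation minimizes $\eta(s)+\ell(\xi(s))$ over $S$. The best of these solutions minimizes $\eta(s)+q_k(\xi(s))$.

By Theorem 3.2, Algorithm STAR then uses $O(n^9P)$ operations. All numbers involved have polynomial length. □

The description of the $q_i$ was needed only to obtain the lines. If only function values are available, we use the halving argument of Gusfield [1980] for parametric shortest paths.

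**Theorem 4.3.** *Let $m=1$ and let the $q_i$ be arbitrary continuous concave functions. Given a feasible point, a star minimizer with no larger value can be found with $n^{O(\log n)}$ arithmetic operations and exact function evaluations.*

**Proof.** The function $\eta+q_k(\xi)$ is concave in $(\xi,\eta)$. Its minimum over $S$ is therefore attained at a vertex of the polygon $\operatorname{conv}\{(\xi(s),\eta(s)):s\in S\}$.

For two nodes of the graph, consider the analogous polygon of the paths between them. Let $V(L)$ bound its number of vertices when the nodes are at most $L$ layers apart, and let $W=O(n^6)$ bound the size of a layer. Splitting the paths at the middle layer expresses the polygon as the convex hull of at most $W$ Minkowski sums of two polygons. Hence

$$V(L)\le2W\,V(\lceil L/2\rceil),$$

and $V(n)=n^{O(\log n)}$. The same recursion computes all the polygons, with a path for each vertex. Evaluating $q_k$ at the vertices of the final polygon implements Step 1, and Theorem 3.2 completes the proof. □

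We do not know whether the bound of Theorem 4.3 can be made polynomial.

## 5. Two constraints or two pivots

Lemma 3.1 depends on the absence of cancellation in (3.1) when two entries of $s$ change. With three entries cancellation is possible, since one size may be the sum of two others. A change of three entries can be a single pivot when $m=2$, and can take two pivots when $m=1$. We show that this is enough for hardness.

**Theorem 5.1.** *For problem* (1.1) *with strictly concave quadratic functions $q_i$, each of the following tasks is PLS-complete.*

(a) *Given an instance with $m=2$, find a star minimizer.*

(b) *Given an instance with $m=1$, find a vertex whose value is at most that of every vertex within two edges.*

We reduce from the problem called $(3,2,3)$-MCA, which Dumrauf and Monien [2013] proved PLS-complete. Its variables take values in $\{0,1,2\}$, and its objective is a sum of integer-valued terms given by tables. Each term depends on at most three variables, and each variable occurs in at most two terms. The task is to find an assignment that cannot be improved by changing one variable.

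To avoid a clash of terminology we call the terms *nodes* and the variables *links*. After changing signs and adding constants, we minimize $\sum_Ch_C$, where $0\le h_C\le M$ for an integer $M\ge1$. After adding zero terms, every link occurs in exactly two nodes, which we call its first and second ends. A *state* of a node is an assignment to its links.

We first construct a system $\sum_jv_js_j=v_0$ in $0$–$1$ variables, called *items*. Rows $1,\dots,E$ correspond to the links, and the later rows correspond to the nodes. The vector $v_0$ is 0 in the link rows and 1 in the node rows. There are four kinds of item, with the following columns $v_j$ and costs $c_j$.

1. There is a *state item* $(C,\alpha)$ for each node $C$ and each state $\alpha$. Its column has 1 in row $C$. In the row of a link $e$ of $C$ it has $\alpha_e$ if $C$ is the first end, and $-\alpha_e$ otherwise. Its other entries are zero, and its cost is $2h_C(\alpha)$.

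2. Let $C,D$ be the ends of a link $e$, with states $\alpha,\beta$ that agree at $e$. Suppose that giving $e$ another value produces states $\alpha',\beta'$ with
$$h_C(\alpha')+h_D(\beta')<h_C(\alpha)+h_D(\beta).$$
For each such change there is a *move item*. Its column is the sum of the columns of $(C,\alpha)$ and $(D,\beta)$. This is also the sum of the columns of $(C,\alpha')$ and $(D,\beta')$, since the entries in row $e$ cancel. Its cost is the average of the total cost of the first two state items and the total cost of the last two.

3. Let $K$ be 2 plus the sum of the absolute values of all entries of the columns defined so far. For each link row $p$ there are $K$ *link slacks* with column $e_p$ and $K$ with column $-e_p$. Each costs $3M$.

4. Let $B=400KM$. For each node row $p$ there are $K$ *node slacks* with column $-e_p$. Each costs $4B^E$.

We aggregate the rows as digits in base $B$, in the usual way for subset sum reductions. Let $w_j=\sum_pB^pv_{j,p}$, and let $t_j$ be the sum of the node entries of $v_j$. Define $w_0,t_0$ in the same way from $v_0$. The link rows contribute at most $3B^E$ in absolute value to the number $w_j$ of a state item. It follows that every item satisfies

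$$t_j\in\{-1,0,1,2\},\qquad |w_j|\ge\max\{c_j,2\}.\tag{5.1}$$

The knapsack problem is to minimize

$$\sum_j\big[c_jx_j+30|w_j|\,x_j(1-x_j)\big]+y_1+y_2+z_1+z_2\tag{5.2}$$

subject to $0\le x_j\le1$, to $0\le y_1,y_2,z_1,z_2\le Y$, and to

$$\sum_jw_jx_j+y_1-y_2=w_0,\qquad\sum_jt_jx_j+z_1-z_2=t_0 .\tag{5.3}$$

Here $Y=1+|w_0|+|t_0|+\sum_j(|w_j|+|t_j|)$. For part (b) we omit the second equation and the variables $z_1,z_2$. The next two lemmas apply to both versions, with references to $z$ ignored when $m=1$.

**Lemma 5.2.** *At a star minimizer, $y_1y_2=z_1z_2=0$, these four variables are less than $Y$, and every $x_j$ is 0 or 1.*

**Proof.** If both $y$ variables or both $z$ variables were positive, decreasing the two together would contradict Lemma 2.1. The choice of $Y$ now shows that none of the four is at its upper bound. The Lagrange multipliers $\lambda,\tau$ of (5.3) therefore satisfy $|\lambda|,|\tau|\le1$.

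A free item satisfies

$$c_j+30|w_j|(1-2x_j)=\lambda w_j+\tau t_j,$$

so (5.1) gives $0.45\le x_j\le0.55$. If such an item moves by $\Delta\ge0.225$ in either direction, then the term $30|w_j|x_j(1-x_j)$ decreases by at least

$$30|w_j|\,\Delta(\Delta-0.1)\ge3.75|w_j|\Delta .$$

The resulting increase of the linear terms, including the compensating changes in $y$ and $z$, is at most $(c_j+|w_j|+|t_j|)\Delta\le3|w_j|\Delta$. Hence, if some item is free, it suffices to find an edge on which only free items move, at least one does, and each that moves does so by at least $0.225$.

Suppose that exactly one item is free. At most one of the $y$ and $z$ variables is then free. Move the item in a direction in which that variable does not decrease, using at most one $y$ and one $z$ to maintain (5.3). This follows an edge, which ends when the item reaches a bound. The item has then moved by at least $0.45$.

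Suppose that two items $i,j$ are free, so that $m=2$ and $y=z=0$. Their columns in (5.3) are independent, and hence $(t_i,t_j)\ne0$. Move them with $t_ix_i+t_jx_j$ constant, using one $y$ to maintain the first equation. This edge ends when one item reaches a bound, having moved by at least $0.45$. By (5.1), the other item has either stayed fixed or moved at least half as far.

In both cases we have found a better neighbor, which is a contradiction. □

We write $s$ for the resulting $0$–$1$ vector, and say that an item is *on* if $s_j=1$.

**Lemma 5.3.** *At a star minimizer, $\sum_jv_js_j=v_0$. In particular $y=z=0$.*

**Proof.** Let $\rho=v_0-\sum_jv_js_j$. Its entries are at most $2K$ in absolute value. Suppose that $\rho\ne0$, and let $p$ be the last row with $\rho_p\ne0$. The earlier rows contribute at most $4KB^{p-1}\le B^p/100$ in absolute value to $y_1-y_2=\sum_iB^i\rho_i$. Thus $y_1-y_2$ has the sign of $\rho_p$ and absolute value at least $0.99B^p$.

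Some item $j$ with column $\pm e_p$ can be switched so as to reduce $|\rho_p|$. To see this, consider three cases.

- If $p$ is a link row, use a link slack. If none could be switched in the required direction, then the slacks would contribute $K$ in that direction, and $\rho_p$ would have the opposite sign.
- If $p$ is a node row and $\rho_p<0$, turn on a node slack. One is available for the same reason.
- If $p$ is a node row and $\rho_p>0$, turn off a node slack. If none is on, then no state item of the node is on, and we turn on the item of the all-zero state.

This item has $|w_j|=B^p$, $|t_j|\le1$ and $c_j+1\le B^p/10$.

Move $x_j$ toward its other bound, so that the positive $y$ variable decreases. Since $z_1-z_2$ starts at an integer and changes by at most 1, a single $z$ variable maintains the second equation. We therefore follow an edge, and it ends when $x_j$ has moved by

$$\min\{1,\ |y_1-y_2|/B^p\}\ge0.99 .$$

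The $y$ variable has then decreased by at least $0.99B^p$. The term $30|w_j|x_j(1-x_j)$ is at most $0.3B^p$, and the other terms have increased by at most $c_j+1\le0.1B^p$. The neighbor is better, which is a contradiction. □

It remains to examine the solutions of the $0$–$1$ system.

**Lemma 5.4.** *At a solution of either task in Theorem 5.1 for the instance above, exactly one state item of each node is on. These states agree on every link and form a locally optimal assignment.*

**Proof.** A solution of either task is a star minimizer, so Lemmas 5.2 and 5.3 apply. We exclude five situations in turn by exhibiting a better vertex, and then check its distance.

(i) A node has both a state item and a node slack on. Turn both off. The second equation is preserved, and one $y$ variable absorbs a change of at most $3B^E$ in the first. The slack cost $4B^E$, so the value falls.

(ii) A move item is on. Neither of its nodes has a state item on, since otherwise the row of that node would force a node slack to be on, contrary to (i). Replace the move item by $(C,\alpha')$ and $(D,\beta')$. The value falls.

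With (i) and (ii) excluded, the node rows show that every node has exactly one state item on.

(iii) Link slacks of both signs are on in some row. Turn off one of each.

(iv) Link slacks of just one sign are on in some row. The two ends then disagree on that link. Change its value at the first end by one unit toward its value at the second end, and turn off one slack. The cost of the state item rises by at most $2M$, while $3M$ is saved.

With (iii) and (iv) excluded, the link rows show that the states form an assignment.

(v) This assignment can be improved by changing one link. Replace the state items at its two ends by the corresponding move item. The value falls.

In each case the new point is feasible and has at most one free coordinate, so it is a vertex. It differs from the old vertex in two or three coordinates, and all other coordinates are at bounds. If two coordinates change, the vertices are adjacent. Suppose that three change.

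Let $m=2$. In (i) and (iv), the three columns of (5.3) include one with second entry 1 and a nonzero one with second entry 0. In (ii) and (v), they include $(w_i,1)$ and $(w_j,1)$ for state items of different nodes, and $w_i\ne w_j$ by the choice of $B$. The three columns thus have rank two, and the vertices are adjacent.

Let $m=1$. The three changes in the left side of the equation are nonzero and sum to zero. Two of them have the same sign, and at least one of those two belongs to an item. First switch that item, compensating with the coordinate whose change has the opposite sign. The point obtained has at most one free coordinate and is adjacent to the old vertex. A second pivot completes the changes of the other two coordinates. The better vertex is therefore within two edges. □

**Proof of Theorem 5.1.** For fixed $m$ the vertices have polynomial encoding length, a vertex can be found in polynomial time, and the vertices within one or two edges can be listed in polynomial time. Both tasks are therefore in PLS.

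The instance (5.2)–(5.3) is constructed in polynomial time, and Lemma 5.4 converts any solution into a solution of the MCA instance. It remains only to make the linear terms in $y$ and $z$ strictly concave.

Distinct values of (5.2) at vertices differ by at least $2^{-L}$, where $L$ is computable and polynomial in the input size. Subtract $2^{-L}/(8Y^2)$ times the sum of the squares of the $y$ and $z$ variables. This lowers each value by at most $2^{-L}/2$, so it preserves every strict inequality between vertex values. A solution of the perturbed instance is therefore a solution of the original one, and all its terms are strictly concave quadratics. □
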